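# Steady states of Experience Weighted Attraction learning at large intensity of choice: emergence of safety-first equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady states of Experience Weighted Attraction (EWA) learning in large aggregative games such as the choice between double auction markets. Payoffs are nonnegative, vanish with positive probability, and have light tails with a common exponent. We send the intensity of choice $\beta$ to infinity and the inverse memory $r$ to zero, with $\beta r$ bounded. The rate $\alpha$ at which unplayed actions are forgotten then acts as an aspiration level $a=\beta^{-1}\log(1/\alpha)$. If no action is worth more than $a$, agents maximize an explicit certainty equivalent. If some are, and none is worth exactly $a$, agents use only those among them that are *least likely to pay zero*. It follows that steady states approach Nash equilibria in all such games if and only if $\beta r\to0$ and $a\to\infty$. For two actions with different chances of paying zero, and $r\le\beta^{-4}$, we find all limiting strategy distributions that involve mixing. Heterogeneous mixed equilibria survive as a one-parameter family. For Gaussian tails they require $\alpha=\exp(-\beta P+\beta^{2/3+o(1)})$, where $P$ is the mean payoff. In the symmetric two-market model with $\beta r\to0$, we obtain the limits of symmetric steady states in closed form and find a segregated state that is not a Nash equilibrium. The proofs treat the exact learning process, with no Fokker–Planck truncation.

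## 1 Introduction

A common justification for Nash equilibrium is that adaptive agents will find it by trial and error. In a large aggregative game, learning has a second role. The equilibrium conditions fix only population averages, so it is left to the dynamics to decide whether identical agents behave alike.

Alorić et al. [1] showed that traders using a form of EWA learning [2] can split into groups loyal to different double auction markets, and can earn more than in Nash equilibrium by doing so. Nicole and Sollich [3] added a parameter $\alpha$ for the forgetting of unplayed actions. They argued that steady states become Nash equilibria as $r\to0$, $\alpha\to0$ and $\beta\to\infty$. By minimizing a Freidlin–Wentzell action numerically at moderate $\beta$, they found homogeneous mixed, heterogeneous pure and, unexpectedly, heterogeneous mixed states. They left the closed-form limit $\beta\to\infty$ open, and asked what happens in other aggregative games. Later work has explored multiple steady states and a third market [4, 5].

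We address two questions, for nonnegative payoffs with an atom at zero and a common light tail, and for bounded $\beta r$. The first is *which aggregates are selected*. In general they are not Nash equilibria. Agents discard actions worth less than the level $a=\beta^{-1}\log(1/\alpha)$, provided that some action exceeds it. They rank the actions above this level only by the probability of a nonzero payoff. Satisficing [6] and a safety-first criterion [7] thus emerge from a rule that contains neither.

The second question is *which strategy distributions are selected*. For two actions with different chances of paying zero, and $r\le\beta^{-4}$, we prove that the heterogeneous mixed equilibria of [3] persist in the limit. We identify all of them and find the exponent that locates them.

It is known that payoff-based learning with decreasing steps leads to logit equilibria in some classes of games [8]. Constant steps instead produce risk aversion, the "hot stove effect" [9]. Our certainty equivalent goes back to Denrell's analysis of the case $\alpha=0$ [10], and greedy learners without forgetting can end up with maxmin actions [11]. With forgetting, risk aversion has been derived in a diffusion approximation [12], and stationary choices are known for a proportional choice rule [13]. What is new here is the solution for logit choice with forgetting: the aspiration level, the ranking above it and the critical window.

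Sec. 2 defines the model and Sec. 3 the equilibria. Sec. 4 presents the results, and Sec. 5 the large deviation argument behind them. Sec. 6 concludes, and the appendices contain the technical estimates.

## 2 Model: Learning in Aggregative Games

#### Aggregates and payoffs

An infinite population consists of finitely many classes, each with $K$ actions. The aggregates $x$ list the fraction of each class that uses each action. We consider one class at a time and suppress its label. Action $m$ pays a random score $S\ge0$ with law $\nu_m(x)$, which is continuous in $x$ in total variation. Its *mean* and *reliability* are

$$P_m=\mathbb E S,\qquad \kappa_m=-\log\mathbb P(S=0).$$

We assume throughout that $0<\kappa_m<\infty$. We also assume that there are constants $q,D\ge1$, common to all actions and aggregates, such that

$$\mathbb Ee^{tS}\le e^{Dt^q},\qquad \mathbb P(S\ge t^{q-1}/D)\ge e^{-Dt^q}\qquad(t\ge1).\tag{1}$$

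Bounded payoffs have $q=1$ and Gaussian tails have $q=2$. We put $\rho=1/(q+1)$.

#### Dynamics of agents

An agent with attractions $\mathbf A\in[0,\infty)^K$ plays $m$ with probability $\sigma_m=e^{\beta A_m}/Z$, where $Z=\sum_ke^{\beta A_k}$. She then updates

$$A_m\mapsto\begin{cases}(1-r)A_m+rS&\text{if she played }m\text{ and scored }S,\\(1-\alpha r)A_m&\text{otherwise.}\end{cases}\tag{2}$$

Here $0<r<1$ and $0<\alpha\le1$. We always write $\alpha=e^{-a\beta}$.

At fixed $x$ this Markov chain has a unique stationary law $\pi$. The *response* $\tilde x_m=\mathbb E_\pi\sigma_m$ is continuous in $x$ and $\alpha$ (Appendix B). A *steady state* is a solution of $\tilde x=x$, and one exists by Brouwer's theorem.

#### Double auction markets

Our main example is the symmetric model of [3]. Two classes of equal size buy with probabilities $p_b\in(0,\frac12)$ and $1-p_b$, and otherwise sell. Bids and asks are Gaussian with unit variance and means $\mu_b>\mu_a$. Market $m$ sets the price $\mu_a+\theta_m(\mu_b-\mu_a)$, where $\theta_1=1-\theta_2<\frac12$. This is the convention of [4]; the price formula in [3] exchanges the two markets.

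Valid bids and asks are paired at random. An executed order scores its distance from the trading price, and every other order scores zero. As in [3], we consider symmetric states, in which fractions $x$ of class 1 and $1-x$ of class 2 use market 1. Class 2 is then the mirror image of class 1, so we have a one-class game with $K=2$ and $q=2$.

## 3 Mean field equilibria

### 3.1 Game theoretical framework

Aggregates $x$ form a Nash equilibrium if every action in use maximizes $P_m(x)$. The limits of EWA learning call for a different notion, with parameters $\lambda\in[0,\infty)$ and $a^*\in[0,\infty]$. Define the *value* of action $m$ as

$$U_m^*=-\frac1\lambda\int_0^\lambda\log\mathbb E_{\nu_m}e^{-uS}\,\frac{du}{u},\qquad U_m^*=P_m\ \text{ if }\lambda=0.\tag{3}$$

Call $m$ *satisfactory* if $U_m^*>a^*$.

**Definition 1 (Safety-first equilibrium).** Action $m$ is *excluded* at $x$ if one of the following holds:

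- (E1) $U_m^*<\min(a^*,\max_kU_k^*)$;
- (E2) some satisfactory action $k$ has $\kappa_k>\kappa_m$, and either $m$ is satisfactory or $K=2$.

The aggregates $x$ are a *safety-first equilibrium* if no class uses an excluded action.

If no action is satisfactory, only actions of highest value remain. If some are satisfactory and no value equals $a^*$, only the most reliable satisfactory actions remain.

### 3.2 Classification of equilibria in double auction markets

Appendix A establishes the following facts. The difference $P_1-P_2$ vanishes at no more than one point $x_N$. We assume that such a point exists in $(0,1)$, which is the potentially heterogeneous case of [3]. Then $x_N<\frac12$, and

$$\operatorname{sign}(P_1-P_2)=\operatorname{sign}(x_N-x),\qquad \operatorname{sign}(\kappa_1-\kappa_2)=\operatorname{sign}(\tfrac12-x).\tag{4}$$

On $[x_N,\frac12]$, the payoff $P_1$ increases strictly from the Nash payoff $P_N$ to a value $P_R$. We denote its inverse on this interval by $\chi$.

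**Proposition 1.** For $\lambda=0$, the symmetric safety-first equilibria are

$$\{\tfrac12\}\ \text{ if }a^*<P_N,\qquad\{x_N,\chi(a^*),\tfrac12\}\ \text{ if }P_N\le a^*\le P_R,\qquad\{x_N\}\ \text{ if }a^*>P_R.$$

*Proof.* For $x<x_N$, market 2 is worse in both mean and reliability. It is excluded by (E2) if $P_1>a^*$, and by (E1) otherwise. In the same way, market 1 is excluded for $x>\frac12$.

For $x_N<x<\frac12$, market 2 is excluded if $P_1>a^*$, market 1 if $P_1<a^*$, and neither if $P_1=a^*$. Finally, a market is excluded at $x_N$ exactly when $P_N>a^*$, and at $\frac12$ exactly when $P_R<a^*$. ∎

## 4 EWA learning at large intensity of choice

### 4.1 An inequality for all parameter values

Define

$$w_m=\prod_{i\ge0}\mathbb E_{\nu_m}e^{-\beta r(1-r)^iS},\qquad U_m=-\beta^{-1}\log w_m.$$

This $U_m$ is the Riemann sum for (3), with $\lambda=\beta r$ and nodes $\beta r(1-r)^i$. Since $-uP_m\le\log\mathbb Ee^{-uS}\le-uP_m+\frac12u^2\,\mathbb ES^2$, we have

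$$P_m-\tfrac12\beta r\,\mathbb E_{\nu_m}S^2\le U_m\le P_m.\tag{5}$$

**Theorem 1.** Let $z=\mathbb E_\pi(1/Z)$. For all $r,\alpha,\beta$ and every action $m$,

$$\tilde x_mw_m\le z\le\tilde x_mw_m+\alpha(1-\tilde x_m).\tag{6}$$

Consequently,

$$\tilde x_m\le2\exp\big\{-\beta\,[\min(a,\max_kU_k)-U_m]\big\}.\tag{7}$$

*Proof.* Let $Q$ be the transition operator of $A\mapsto(1-r)A+rS$ with $S\sim\nu_m$, and let $e(A)=e^{-\beta A}$. Then $Q^ne(A)=w^{(n)}e^{-u_n}$, where $u_n=\beta(1-r)^nA$ and $w^{(n)}\le1$ is the product of the first $n$ factors of $w_m$.

The bounded function $\psi=\sum_{n<N}Q^ne$ satisfies $Q\psi-\psi=Q^Ne-e$. Under $\pi$, the expected change of $\psi(A_m)$ in one round is zero. Since $\sigma_me(A_m)=1/Z$, this gives

$$z=\mathbb E_\pi[\sigma_mQ^Ne(A_m)]+\mathbb E_\pi[(1-\sigma_m)\Delta],\qquad\Delta=\psi((1-\alpha r)A_m)-\psi(A_m)\ge0.$$

Now $(1-\alpha r)u_n=(1-\alpha)u_n+\alpha u_{n+1}$, so convexity yields

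$$\Delta\le\alpha\sum_{n<N}(e^{-u_{n+1}}-e^{-u_n})\le\alpha.$$

As $N\to\infty$, $Q^Ne\to w_m$ boundedly, which proves (6). Thus $\tilde x_mw_m\le w_k+\alpha$ for every $k$, and (7) follows. ∎

### 4.2 Safety-first equilibria as limits of EWA learning

Call a sequence of parameters and aggregates *admissible* if

$$\beta\to\infty,\qquad\beta r\to\lambda<\infty,\qquad a\to a^*\in[0,\infty],\qquad x\to x^*.$$

The aggregates need not be steady states. Along such a sequence, $U_m\to U_m^*(x^*)$. Limit points obtained by taking $r\to0$ first, as in [3], are limits along admissible sequences with $r\le\beta^{-4}$.

**Theorem 2.** Along every admissible sequence:

1. $\tilde x_m\to0$ for every action $m$ that is excluded at $x^*$;
2. $\sigma_k(1-\sigma_k)\to0$ in $\pi$-probability for every action $k$ that is satisfactory at $x^*$.

In particular, every admissible limit of steady states is a safety-first equilibrium, and agents who use a satisfactory action use it exclusively.

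The proof is in Sec. 5. If $\alpha$ is fixed, or decays subexponentially in $\beta$, then $a^*=0$ and every action is satisfactory. The limit is then a Nash equilibrium of the game with payoffs $\mathbb P(S>0)$, so the sizes of the scores drop out altogether.

**Corollary 1.** Consider parameters with $\beta\to\infty$ and $\beta r$ bounded. All limit points of steady states are Nash equilibria, in every game of Sec. 2, if and only if $\beta r\to0$ and $a\to\infty$.

*Proof.* Sufficiency is (E1). For necessity, pass to a subsequence with $\lambda>0$ or $a^*<\infty$. Let action 1 pay $BL$ with probability $1/L<\frac12$, and action 2 pay $B$ with probability $\frac12$. Both pay zero otherwise. Then $P_1>P_2$ and $\kappa_1<\kappa_2$.

If $\lambda=0$, take $B>2a^*$, so that (E2) excludes action 1. If $\lambda>0$, then $U_1^*\le\lambda^{-1}\int_0^\lambda\min(B,\kappa_1/u)\,du$, which is below $U_2^*$ for large $L$. Action 1 is then excluded by (E1) or (E2). ∎

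**Corollary 2.** In the double auction model, let $\beta\to\infty$, $\beta r\to0$ and $a\to a^*\notin\{P_N,P_R\}$. The limit points of symmetric steady states are exactly those listed in Proposition 1.

For $a^*<P_R$, the limit $x=\frac12$ is heterogeneous pure. It is not a Nash equilibrium, and both of its groups earn more than $P_N$.

*Proof.* Theorem 2 rules out other limits. By the proof of Proposition 1, opposite markets are excluded on the two sides of each listed point. Hence $\tilde x-x$ eventually changes sign in any neighbourhood of that point, which gives a steady state there.

At $x=\frac12$ we have $P_2>P_1=P_R>P_N$. Both markets are satisfactory when $a^*<P_R$, so Theorem 2(2) applies. ∎

For example, take $\theta_1=0.3$, $p_b=0.2$ and $\mu_b-\mu_a=1$. Then $x_N\approx0.420$, the value quoted in [3], and $P_N\approx0.567$. Along $\alpha=1/\beta$, $r=\beta^{-4}$, all three limits required in [3] are taken. Nevertheless every symmetric steady state tends to $x=\frac12$, where the two groups earn about $0.591$ and $0.663$.

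### 4.3 Homogeneous and heterogeneous strategy distributions

For two actions, let $\phi$ be the law of the strategy $p=\sigma_1(\mathbf A)$ under $\pi$. Write $s_\beta=1/(1+e^{-\beta(P_1-P_2)})$ for the logit response to the mean payoffs.

**Theorem 3.** Consider an admissible sequence with $K=2$, $r\le\beta^{-4}$, $\kappa_1(x^*)>\kappa_2(x^*)$ and $s_\beta\to s$.

1. If $a\ge\max(P_1,P_2)-\beta^{-\rho}$, then $\phi\to\delta_s$.
2. If $a\le P_1-\beta^{-\gamma}$ for some $\gamma\in(0,\rho)$, then $\phi\to\delta_1$.
3. If $s\in\{0,1\}$, every limit point of $\phi$ is concentrated on $\{0,1\}$.
4. If $0<s<1$, every limit point of $\phi$ has the form
$$\omega\,\delta_1+(1-\omega)\,\delta_s.\tag{8}$$
If $\phi$ converges to (8) with $0<\omega<1$, then
$$\alpha=\exp\big(-\beta P_1+\beta^{\,q/(q+1)+o(1)}\big).\tag{9}$$

The proof is in Sec. 5. Thus mixing occurs only at equal mean payoffs. Alongside the agents who mix there is at most one other group, and it is loyal to the more reliable action. Each of these distributions occurs in steady states.

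**Theorem 4.** Consider one class and two actions. Suppose that $P_1-P_2$ changes sign at $x_N\in(0,1)$ and that $\kappa_1(x_N)>\kappa_2(x_N)$. Let $\beta\to\infty$ with $r\le\beta^{-4}$. For every $\omega\in[0,x_N]$ there are $\alpha\to0$ and steady states whose strategy distributions converge to the Nash equilibrium (8) with $s=(x_N-\omega)/(1-\omega)$.

*Proof.* First let $0<\omega<x_N$, so that $0<s<x_N$. By the sign change, there are aggregates $x_\beta\to x_N$ at which $s_\beta=s$.

At these aggregates, Theorem 3 gives $\tilde x_1\to s$ for $a=\max(P_1,P_2)$, and $\tilde x_1\to1$ for $a=0$. By continuity, some intermediate $a$ makes $x_\beta$ a steady state. Every limit point of $\phi$ has the form (8) and mean $x_N$, which fixes its weights. By (9), $\alpha\to0$. The endpoints $\omega=0$ and $\omega=x_N$ follow by a diagonal argument. ∎

In the double auction model the exponent in (9) is $2/3$. Appendix D of [3] suggests, within the Fokker–Planck approximation, that the segregation threshold may lie within a constant factor of $e^{-\beta P_N}$. For the rule (2), heterogeneous mixed states near $x_N$ instead require the much larger factor $\exp(\beta^{2/3+o(1)})$.

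## 5 Large deviation methods

We first describe the mechanism. An agent loyal to $m$ has forgotten the other actions. A run of zero scores brings $A_m$ down to $y$ with probability about $y^{\kappa_m/r}$. Another action then catches up with probability about $\exp[-Cy(\beta y)^{1/q}/r]$. The best choice is $y\approx\beta^{-\rho}$, so loyalty lasts about $\beta^{\rho\kappa_m/r}$ rounds. A Fokker–Planck truncation keeps only two moments of the score and cannot detect $\kappa_m$.

#### Costs and depths

Fix an admissible sequence. All statements hold sufficiently far along it, $C$ denotes constants, and $\kappa_m$ now means the limiting reliability. Note that $\beta=O(1/r)$. Set

$$R=(\log\beta)^2,\qquad R_0=D+2,\qquad b=1/(2D),\qquad\|\mathbf A\|=\max_mA_m.$$

Appendix B shows that the set $\Omega=\{\|\mathbf A\|\le R_0\}$ has $\pi(\Omega)\to1$. We use two notions.

- Passage from $E$ to $G$ has *cost at most $g$* if, uniformly over starting points in $E$, the agent hits $G$ within $e^{O(1/r)}$ rounds with probability at least $\beta^{-(g+o(1))/r}$. Costs add, by the strong Markov property.
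- $G$ *holds the agent in $F$ with depth $h>0$* if, uniformly over starting points in $G$, she is in $F$ in all rounds from $e^{O(1/r)}$ to $\beta^{h/r}$ with probability at least $e^{-O(1/r)}$.

The following comparison is in the spirit of Freidlin–Wentzell theory [14] and Ellison's radius–coradius argument [15].

**Lemma 1.** In this situation, if $E\cap F=\emptyset$ and $g<h$, then $\pi(E)\to0$.

*Proof.* Let $T_1=\lfloor\beta^{h/r}\rfloor$. For some $T_0=e^{O(1/r)}$, an agent starting in $E$ is in $F$ throughout $[T_0,T_1]$ with probability at least $\beta^{-(g+o(1))/r}$.

In the stationary chain, call round $n$ successful if the agent is in $E$ at $n$ and in $F$ throughout $[n+T_0,n+T_1]$. At most $T_0$ of the first $T_1$ rounds can be successful. Taking expectations gives $T_1\,\pi(E)\,\beta^{-(g+o(1))/r}\le T_0$. ∎

#### Entering and leaving a loyal state

For $0<\gamma<\rho$, define

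$$G_k(y)=\Big\{b\le A_k\le R,\ \sum_{j\ne k}A_j\le y\Big\},\qquad G_k=G_k(\beta^{-\gamma}),$$

$$F_k=\Big\{A_k\le2R,\ \sum_{j\ne k}A_j\le2\beta^{-\gamma}\le A_k-\max_{j\ne k}A_j\Big\}.$$

On $F_k$ we have $\sigma_k\to1$ uniformly. The next three lemmas are proved in Appendices C–E.

**Lemma 2.** Fix $0<\kappa'<\kappa_k$. There is $\delta>0$ such that, whenever $\beta^{-\gamma}\le y\le\delta$ and $10y\le U_k-a$, the set $G_k(y)$ holds the agent in $F_k$ with depth $\kappa'\gamma$.

**Lemma 3.** Fix $\zeta,\delta>0$ and distinct actions $m,k$.

1. Passage from $\Omega\cap\{\sigma_m\ge\zeta\}$ to $G_m(\delta)$ has cost $0$.
2. Passage from $F_m$ to $G_k$ has cost at most $\kappa_m\gamma+C(\rho-\gamma)$, with $C$ independent of $\gamma$.
3. If $K=2$ and $a$ is bounded, passage from $\Omega$ to $G_k$ has cost at most $\kappa_m\rho$.

**Lemma 4.** Let $K=2$, $\{j,k\}=\{1,2\}$ and $r\le\beta^{-4}$. Suppose that $a\ge P_k-\varepsilon$, where $\varepsilon=\beta^{-\gamma}$ and $0<\gamma\le\rho$.

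1. With $\pi$-probability tending to one, either $A_j<5\varepsilon$ or $|A_j-P_j|\le2\beta^{-5/4}$.
2. We have $\pi(A_j<5\varepsilon)\to0$ if $\gamma=\rho$, or if $a$ is bounded and $\kappa_j\gamma>\kappa_k\rho$.

#### Proof of Theorem 2

Exclusion by (E1) follows from (7). For the rest, let $k$ be satisfactory. Lemma 2 then applies to $k$, both with a small constant $y$ and with $y=\beta^{-\gamma}$.

Take $E=\Omega\cap\{\zeta\le\sigma_k\le1-\zeta\}$. By Lemma 3(1), a set that holds the agent in $F_k$ with positive depth is reached from $E$ at cost $0$. Lemma 1 gives $\pi(E)\to0$, which proves part 2.

Next let $m$ be satisfactory with $\kappa_m<\kappa_k$, and take $E=\Omega\cap\{\sigma_m\ge\zeta\}$. By Lemmas 2 and 3, for small $\delta$ the route

$$E\to G_m(\delta)\to F_m\to G_k$$

costs at most $\kappa_m\gamma+C(\rho-\gamma)$. This is less than the depth $\kappa'\gamma$ when $\kappa'$ is close to $\kappa_k$ and $\gamma$ is close to $\rho$. Hence $\pi(E)\to0$. Since $\zeta$ is arbitrary, $\tilde x_m\to0$.

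Finally let $K=2$ and $\kappa_m<\kappa_k$, with no condition on $U_m^*$. Choose $\kappa'\gamma>\kappa_m\rho$. Lemmas 1, 2 and 3(3), with $E=\Omega\setminus F_k$, give $\pi(F_k)\to1$. ∎

#### Proof of Theorem 3

Part 1 follows from Lemma 4 with $\gamma=\rho$, applied to both actions.

For part 2, (5) gives $U_1=P_1-O(\beta^{-3})$. We may therefore increase $\gamma<\rho$ so that $10\beta^{-\gamma}\le U_1-a$ and $\kappa_1\gamma>\kappa_2\rho$. The last paragraph of the preceding proof then applies.

For parts 3 and 4, fix $\gamma\in(\rho\kappa_2/\kappa_1,\rho)$ and put $\varepsilon=\beta^{-\gamma}$. After passing to a subsequence, one of three cases holds.

*Case A: $P_1-a\ge\varepsilon/2$.* Part 2 gives $\phi\to\delta_1$.

*Case B: $P_1-a<\varepsilon/2$ and $P_2-a\le\varepsilon$.* Apply Lemma 4 with $j=1$, using the exponent $\rho$ if $a\ge P_2$ and $\gamma$ otherwise. It gives $A_1=P_1+o(1/\beta)$ in probability. By Lemma 4(1), with probability tending to one, either $A_2<5\varepsilon$ or $A_2=P_2+o(1/\beta)$. So every limit point of $\phi$ is concentrated on $\{1,s\}$.

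*Case C: $P_1-a<\varepsilon/2$ and $P_2-a>\varepsilon$.* Here $P_2-P_1>\varepsilon/2$, so $s=0$. Also $a$ is bounded, and bounded away from zero.

Run the stationary chain for $n=\lceil R/(\alpha r)\rceil$ rounds. Then $A_1(n)$ is at most $e^{-R}A_1(0)$ plus the running average of action 1 started from zero (Appendix B). By (12), $A_1\le P_1+2\beta^{-5/4}$ with probability tending to one. Hence $p\to0$ on the event $|A_2-P_2|\le2\beta^{-5/4}$.

By Lemma 4(1), the only alternative is $A_2<5\varepsilon$. Theorem 1 gives $z\le w_1+\alpha\le e^{-\beta/C}$, so

$$\pi(\|\mathbf A\|\le6\varepsilon)\le2e^{6\beta\varepsilon}z\to0.$$

Thus $p\to1$ on this alternative, and every limit point of $\phi$ is concentrated on $\{0,1\}$.

These cases prove part 3 and (8). Suppose finally that $\phi$ converges to (8) with $0<s<1$ and $0<\omega<1$. Then the hypotheses of parts 1 and 2 cannot hold along any subsequence. Since $P_1-P_2=O(1/\beta)$, we eventually have

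$$\tfrac12\beta^{-\rho}\le P_1-a\le\beta^{-\gamma}$$

for each $\gamma\in(0,\rho)$. This is (9). ∎

## 6 Conclusion

For the games of Sec. 2 and bounded $\beta r$, the limit of EWA learning is governed by $\beta r$ and $\beta^{-1}\log(1/\alpha)$. The first sets a degree of risk aversion. The second sets an aspiration level, above which reliability replaces mean payoff as the criterion of choice. In the double auction model with $\beta r\to0$ and a low aspiration level, symmetric steady states therefore equalize execution probabilities rather than returns. Under the hypotheses of Theorem 3, heterogeneous mixed equilibria arise only where the aspiration level meets the equilibrium payoff.

The barriers behind this selection grow only like $r^{-1}\log\beta$. We therefore expect slow convergence, and the results do not conflict with the numerics of [3] at $\beta\approx10$.

We have not studied the dynamical stability of the steady states, finite populations, or unbounded $\beta r$. We have also not resolved ties in reliability or, for $K\ge3$, the ranking of actions whose value equals $a^*$ exactly.

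## A Payoffs in the double auction model

Let $Z_+$ and $Z_-$ be unit-variance Gaussians with means $(1-\theta_1)(\mu_b-\mu_a)$ and $\theta_1(\mu_b-\mu_a)$. Buyers in market 1 and sellers in market 2 have surplus $Z_+$, and the other traders have surplus $Z_-$. Put

$$\Phi_\pm=\mathbb P(Z_\pm>0),\qquad\Gamma_\pm=\mathbb E\max(Z_\pm,0).$$

Then $\Phi_+>\Phi_-$. Also $\Gamma_+/\Phi_+>\Gamma_-/\Phi_-$, because the derivative of $\mathbb E[Z\mid Z>0]$ with respect to $\mathbb EZ$ is the conditional variance.

The ratio of buyers to sellers is $f$ in market 1 and $1/f$ in market 2, where

$$f=\frac{p_bx+(1-p_b)(1-x)}{(1-p_b)x+p_b(1-x)}.$$

This decreases in $x$ and equals $1$ at $x=\frac12$. With $H=\Phi_-/(f\Phi_+)$, a valid order of type $\pm$ is matched with probability $\min(H^{\pm1},1)$. The mean scores $P_\pm$ and execution probabilities $e_\pm$ of the two types therefore satisfy

$$P_+/P_-=H\Gamma_+/\Gamma_-,\qquad e_+/e_-=1/f.$$

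Class 1 has type $+$ with probability $p_b$ in market 1 and $1-p_b$ in market 2. Hence

$$P_1-P_2=(1-2p_b)(P_--P_+),\qquad e_1-e_2=(1-2p_b)(e_--e_+).$$

This gives (4), with $f(x_N)=\Gamma_+\Phi_-/(\Gamma_-\Phi_+)>1$. On $[x_N,\frac12]$ we have $H<1$, so $P_1=(1-p_b)\Gamma_-+p_bH\Gamma_+$. This increases from

$$P_N=\Gamma_-\qquad\text{to}\qquad P_R=(1-p_b)\Gamma_-+p_b\Gamma_+\Phi_-/\Phi_+.$$

The matching probabilities are continuous and bounded away from zero, so the assumptions of Sec. 2 hold with $q=2$.

## B Stationary law and running averages

#### Stationary law

By (1) with $t=1$, the expected change of $\sum_me^{A_m/r}$ in one round is at most

$$\sum_m\sigma_me^{A_m/r}(e^{D-A_m}-1)\le e^{D+(D+1)/r}-\frac1{2K}e^{\|\mathbf A\|/r}\,\mathbf 1\{\|\mathbf A\|\ge D+1\}.$$

Summing over time shows that the time-averaged laws are tight. The chain is Feller, so any limit point $\pi$ is stationary. It satisfies

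$$\mathbb E_\pi\big[e^{\|\mathbf A\|/r};\ \|\mathbf A\|\ge D+1\big]\le2Ke^{D+(D+1)/r}.$$

In particular, $\pi(\Omega^c)\le Ce^{-1/r}$.

Uniqueness follows from a standard contraction argument [16]. Two agents with the same actions and scores approach each other by at least a factor $1-\alpha r$ per round. Since $\log\sigma_m$ is $2\beta$-Lipschitz, the laws of the action–score sequences from any two starting points are mutually absolutely continuous. Ergodic averages of bounded Lipschitz functions therefore agree, so there is only one ergodic law. Uniqueness, the moment bound and continuity of the kernel give continuity of $\pi$ in $(x,\alpha)$.

#### Running averages

For each action, draw in advance an independent *stack* of scores $S_1,S_2,\dots$, of which the $i$-th is used at its $i$-th play. The *running average* of action $m$ is

$$Y_0=A_m(0),\qquad Y_i=(1-r)Y_{i-1}+rS_i.$$

Write $Y^m(n)$ for its value at the number of plays of $m$ before round $n$. Induction gives

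$$(1-\alpha r)^n\,Y^m(n)\le A_m(n)\le Y^m(n).$$

We also use $n_0=\lceil r^{-1}\log\beta\rceil$ and, for $i\ge n_0$, the truncation $Y_i'=\sum_{l<n_0}r(1-r)^lS_{i-l}\le Y_i$. The $Y_i'$ in one residue class modulo $n_0$ are independent.

By (1), $\mathbb Ee^{t(S-P_m)}\le e^{Ct^2}$ for $|t|\le1$. Chernoff's bound gives, for $Y_i$ and equally for $Y_i'$,

$$\mathbb P(|Y_i-\mathbb EY_i|\ge u)\le2\exp[-\min(u,u^2)/(Cr)].\tag{10}$$

For $\kappa'<\kappa_m$, $Y_0\ge b$ and all $y$ below a small constant, we also have

$$\mathbb P(Y_i\le y)\le y^{\kappa'/r}\qquad\text{for all }i.\tag{11}$$

To see this, take $\kappa''\in(\kappa',\kappa_m)$. By convergence in total variation, there is a constant $u_0$ with $\mathbb Ee^{-uS}\le(1-r)^{\kappa''/r}$ for all $u\ge u_0$. With $v=(1-r)^i/y$, it follows that

$$\mathbb P(Y_i\le y)\le e^{1/r}\,\mathbb Ee^{-Y_i/(ry)}\le\big[e^{1-bv}(y\max(v,u_0))^{\kappa''}\big]^{1/r}\le(Cy^{\kappa''})^{1/r}.$$

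If $r\le\beta^{-4}$, then $\beta^{-5/2}/r\ge r^{-3/8}\ge\beta^{3/2}$. A union bound in (10) then shows that

$$\mathbb P\Big(\max_{i\le n}|Y_i-\mathbb EY_i|>\beta^{-5/4}\Big)\to0\qquad\text{if }\log n=O(\beta+\log(1/r)).\tag{12}$$

Call a probability *negligible* if it is eventually below $\beta^{-M/r}$ for every fixed $M$. This property survives unions over $\beta^{O(1/r)}$ events. By (10), $\mathbb P(Y_i>2R)$ is negligible when $Y_0\le R$, and $\mathbb P(Y_i>R)$ is negligible when $Y_0\le R_0$.

## C Lifetime of a loyal state: proof of Lemma 2

Let $Y$ be the running average of $k$. Divide time into blocks of $T=\lceil2/(\alpha r)\rceil$ rounds, and give block $l=0,1,\dots$ the level $y_l=\max(2^{-l}y,\beta^{-\gamma})$. Put

$$T_0=\lceil\log_2\beta\rceil\,T,\qquad T_1=\beta^{\kappa'\gamma/r}.$$

From round $T_0$ on, the level is $\beta^{-\gamma}$. Since $a\le U_k\le P_k$, we have $T_0\le e^{C_0/r}$ with $C_0$ independent of $\delta$. Define the nonincreasing functions

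$$V_l(Y)=K\exp\{-\beta[\max(Y,4y_l)-3y_l]\}.$$

They are bounded by $v=Ke^{-\sqrt\beta}$, because $y_l\ge\beta^{-1/2}$.

**Step 1: the stack of $k$.** We claim that, with probability tending to one:

- (S1) $4\beta^{-\gamma}\le Y_i\le2R$ for $i\le2T_1$, and $Y_i\ge4\delta$ for $i\le T_0$;
- (S2) for each $l$, the sum of $V_l(Y_i)$ over any $T$ consecutive indices $i\le2T_1$ is at most $R/r$.

Property (S1) follows from (10) and from (11), used with an exponent between $\kappa'$ and $\kappa_k$, once $\delta$ is small enough. For (S2), write $V=V_l(Y_i')$. We first show that

$$\mathbb Ee^{n_0V}\le e^{2n_0\alpha}.\tag{13}$$

Suppose that $r\ge\beta^{-3}$. Then $n_0v\le1$, so $\mathbb Ee^{n_0V}\le1+2n_0\mathbb EV$. Jensen's inequality, applied to the factors of $w_k$ with index at least $n_0$, gives $\mathbb Ee^{-\beta Y_i'}\le e^{P_k}w_k$. Since $w_k\le\alpha e^{-10\beta y_l}$, we obtain $\mathbb EV\le Ke^{P_k-7\beta y_l}\alpha\le\alpha$. This proves (13) in this case.

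Suppose instead that $r<\beta^{-3}$. If $V>\alpha$, then

$$Y_i'<a+4y_l\le P_k-6y_l\le\mathbb EY_i'-y_l.$$

By (10), therefore,

$$\mathbb Ee^{n_0V}\le e^{n_0\alpha}+2\exp[n_0v-y_l^2/(Cr)].$$

Here $n_0v=o(y_l^2/r)$ and $y_l^2/r\ge\beta^2$. The last term is thus at most $e^{-\beta P_k}\le\alpha$, and (13) holds again.

Now take a window of $T$ indices. Those below $n_0$ contribute at most $n_0v\le1/r$ to the sum. For the others, Hölder's inequality over the $n_0$ residue classes gives

$$\mathbb E\exp\sum_iV_l(Y_i')\le(\mathbb Ee^{n_0V})^{\lceil T/n_0\rceil}\le e^{2\alpha(T+n_0)}=\beta^{O(1/r)}.$$

By Markov's inequality, (S2) fails with negligible probability. From now on we condition on a stack of $k$ that satisfies (S1) and (S2).

**Step 2: a bound on the other attractions.** Define a process $W$ with $W(0)=y$. In each round multiply it by $1-\alpha r$, and then add $r(2R+S)$ if an action other than $k$ was played with score $S$. By induction,

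$$\sum_{j\ne k}A_j+(Y^k-A_k)\le W.\tag{14}$$

Indeed, playing $k$ multiplies each term on the left by at most $1-\alpha r$. Playing $j\ne k$ does the same, and then adds $rS$ to $A_j$ and $\alpha rY^k\le2rR$ to $Y^k-A_k$. In particular, $A_k-A_j\ge Y^k-W$, and so $1-\sigma_k\le Ke^{-\beta(Y^k-W)}$.

**Step 3: one block.** Suppose that $W\le y_l$ at the start of block $l$. Let $J$ be the total added to $W$ within the block, stopped when it first exceeds $y_l/4$. Before that time, $W\le2y_l$. By (S1), $Y^k\ge4y_l$ throughout the block.

Take $t=(\beta y_l/(2R+D))^{1/q}$, so that $t\to\infty$ and $2Rt+Dt^q\le\beta y_l$. By (1) and Step 2, each increment $\Delta J$ satisfies

$$\mathbb E[e^{t\Delta J/r}\mid\text{past}]\le1+Ke^{-\beta(Y^k-2y_l)}e^{\beta y_l}\le e^{V_l(Y^k)}.$$

Thus $\exp[tJ/r-\sum_nV_l(Y^k(n))]$, stopped as above, is a supermartingale.

Rounds in which $k$ is played have distinct consecutive stack indices, so by (S2) they contribute at most $R/r$ to the sum. There are at most $J/r$ other rounds, and each contributes at most $1$. Therefore

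$$\mathbb P(J>y_l/4)\le\exp\{[R-(t-1)y_l/4]/r\}.$$

This is negligible: since $\gamma(q+1)<1$, the product $ty_l=(\beta y_l^{q+1}/(2R+D))^{1/q}$ exceeds a positive power of $\beta$.

If $J\le y_l/4$, the block ends with $W\le(e^{-2}+\frac14)y_l\le y_{l+1}$. With probability tending to one, this happens in every block up to round $T_1$. Then $W\le2\beta^{-\gamma}$ on $[T_0,T_1]$, and (14) and (S1) place the agent in $F_k$. ∎

## D Transition paths: proof of Lemma 3

Put $\ell=\beta^{1-2\rho}/D\ge2b$. By (1), $\mathbb P(S>\beta)\le e^{D-\beta}$. Using (1) also at $t=1$ and $t=\beta^\rho$, we get

$$\mathbb P(2b\le S\le\beta)\ge1/C,\qquad\mathbb P(\ell\le S\le\beta)\ge e^{-C\beta^{1-\rho}}.\tag{15}$$

We build the paths from three moves.

*Lowering.* Play an action of largest attraction and score zero. Each such round has probability at least $1/C$.

*Raising $k$.* Suppose that $\|\mathbf A\|-A_k=O(1/\beta)$. While $A_k<b$, play $k$ with a score in $[2b,\beta]$. Each round adds at least $rb$ to $A_k$, does not increase $\|\mathbf A\|-A_k$, and has probability at least $1/C$. This move has cost $0$ and overshoots $b$ by at most $\beta r$.

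*Promoting $k$.* Suppose that $A_k\le R$ and that all other attractions are at most $\beta^{-\rho}$. While $A_k<\beta^{-\rho}$, play $k$ with a score in $[\ell,\beta]$. Each round adds at least $r\ell/2$ and has probability at least $e^{-C\beta^{1-\rho}}$. At most $2D\beta^{\rho-1}/r+1$ rounds are needed, so the total probability is at least $e^{-O(1/r)}$. Then raise $k$. This reaches $G_k$ at cost $0$.

**Part 1.** Lower until $\|\mathbf A\|\le\delta/K$, which takes $O(1/r)$ rounds. The gap $\|\mathbf A\|-A_m$ is initially at most $\beta^{-1}\log(1/\zeta)$. It does not increase when another action is lowered, and it is at most $rR_0$ just after $m$ is lowered. It therefore stays $O(1/\beta)$, and we finish by raising $m$.

**Part 2.** Play $m$ with zero scores until $A_m\le4\beta^{-\gamma}$. During this stage $\sigma_m=1-o(1)$, and at most $r^{-1}\log(R\beta^\gamma)+1$ rounds are needed. The cost is at most $\kappa_m\gamma$.

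Next lower until $\|\mathbf A\|\le\beta^{-\rho}$. This takes at most $K\lceil r^{-1}\log(4\beta^{\rho-\gamma})\rceil$ rounds and costs at most $C(\rho-\gamma)$. Finally promote $k$.

**Part 3.** Let $N=\lceil r^{-1}\log(R_0\beta^\rho)\rceil$. The first $N$ scores in the stack of $m$ all vanish with probability $\beta^{-(\kappa_m\rho+o(1))/r}$. On this event, $A_m$ falls to $\beta^{-\rho}$ within $\lceil N/\alpha\rceil=e^{O(1/r)}$ rounds. Indeed, either $m$ is played $N$ times, or each of these rounds multiplies $A_m$ by at most $1-\alpha r$.

Outside an event of negligible probability, $A_k\le Y^k\le R$ meanwhile. Stop when $A_m\le\beta^{-\rho}$ and promote $k$. ∎

## E Actions that are remembered: proof of Lemma 4

Put $\alpha'=e^{-\beta(P_k-\varepsilon)}\ge\alpha$, and use blocks of $T=4\lceil1/(\beta^2\alpha'r)\rceil$ rounds. Then $\alpha rT\le8/\beta^2$ and $\log T=O(\beta+\log(1/r))$. Start from any state with $\|\mathbf A\|\le R$ and fix a horizon $\beta^{O(1/r)}$. Outside an event of negligible probability, both running averages stay at most $2R$ up to this horizon.

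**Step 1: opportunities to play $j$.** Call an index $i$ in the stack of $k$ *good* if $Y_i\le P_k+\varepsilon$. We claim that, except with negligible probability, at least half of any $T/2$ consecutive indices are good.

For $i\ge n_0$ we have $Y_i\le Y_i'+2R/\beta$, so a bad index has $Y_i'>P_k+\varepsilon/2$. Each residue class of the window contains $n\ge T/(4n_0)\ge e^{\beta/C}$ independent variables $Y_i'$. By (10), the probability that a quarter of them exceed $P_k+\varepsilon/2$ is at most

$$2^n\big(2e^{-\varepsilon^2/(Cr)}\big)^{n/4}.$$

This is negligible. At most $T/8+n_0\le T/4$ indices of the window are then bad, as claimed.

Condition on both stacks. Let $j$ be played in round $n$ exactly when an independent uniform variable $\xi_n$ is at most $\sigma_j$. Call a round good if the current index of $k$ is good. For $0\le h\le3\varepsilon$, a good round with $A_j\ge h$ has

$$\sigma_j\ge\sigma(h):=\tfrac12\alpha'e^{\beta(h-2\varepsilon)}.$$

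Among the first $T/4$ good rounds of a block, let $B(h)$ count those with $\xi_n\le\sigma(h)$. If there are fewer good rounds, add independent trials to make up the number. Whether a round is good is known before $\xi_n$ is drawn, so $B(h)$ is binomial, with mean

$$\mu(h)=\tfrac14T\sigma(h)\ge\frac{e^{\beta(h-2\varepsilon)}}{2\beta^2r}.$$

If $j$ is played fewer than $T/2$ times in a block, the block contains at least $T/4$ good rounds. Thus, for $N\le T/4$,

$$B(h)\ge N\ \text{ and }\ A_j\ge h\text{ throughout the block}\ \Longrightarrow\ j\text{ is played at least }N\text{ times.}\tag{16}$$

**Step 2: tracking the running average.** By Chernoff's bound, $B(3\varepsilon)\ge\lceil1/r\rceil$ in every block, except with negligible probability.

The loss $L=Y^j-A_j$ is multiplied by $1-r$ when $j$ is played, and otherwise grows by at most $2R\alpha r$. Its total growth in a block is at most $16R/\beta^2$. A block with $\lceil1/r\rceil$ plays of $j$ therefore ends with

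$$L_{\rm end}\le\tfrac12L_{\rm start}+16R/\beta^2.$$

We now use induction over blocks. Until $Y^j$ first falls below $4\varepsilon$, each block starts with $L\le32R/\beta^2$, so throughout the block

$$0\le Y^j-A_j\le48R/\beta^2.\tag{17}$$

This keeps $A_j\ge3\varepsilon$. By (16), the block contains at least $\lceil1/r\rceil$ plays of $j$, which continues the induction.

**Step 3: proof of part 1.** Start in $\Omega\cap\{A_j\ge5\varepsilon\}$ and run $\lceil R\rceil$ blocks. The running average of $j$ has $\mathbb EY_i\ge5\varepsilon$ for all $i$. By (12), it stays within $\beta^{-5/4}$ of its mean with probability tending to one. Step 2 then applies throughout, and $j$ is played at least $R/r$ times.

At the end, $|\mathbb EY_i-P_j|\le Ce^{-R}$. By (17), the agent is in the set $H=\{|A_j-P_j|\le2\beta^{-5/4}\}$. Stationarity gives $\pi(H)\ge\pi(A_j\ge5\varepsilon)-o(1)$. Since $H\subset\{A_j\ge5\varepsilon\}$, part 1 follows.

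**Step 4: proof of part 2.** Let $G=\{A_j\ge6\varepsilon,\ \|\mathbf A\|\le R\}$ and $F=\{A_j\ge5\varepsilon\}$. Start in $G$. With probability at least $e^{-O(1/r)}$, the first $\lceil1/r\rceil$ scores of $j$ are at least $2b$. Its running average then stays at least $6\varepsilon$ and reaches $b$. By (11) and (17), $G$ holds the agent in $F$ with any depth below $\kappa_j\gamma$.

By Lemma 1, it remains to pass from $\Omega$ to $G$ at a cost below $\kappa_j\gamma$. If $a$ is bounded and $\kappa_k\rho<\kappa_j\gamma$, Lemma 3(3) does this.

Suppose that $\gamma=\rho$, and take $N=\lceil16\varepsilon/(r\ell)\rceil$. Then $Nr\le1$ and $N\beta\varepsilon=O(1/r)$. By (15), the first $N$ scores of $j$ lie in $[\ell,\beta]$ with probability at least $e^{-O(1/r)}$.

Split the $T/4$ trials that define $B(0)$ in the first block into $N$ groups, each with at least $T/(8N)$ trials. Requiring one success in each group gives

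$$\mathbb P(B(0)\ge N)\ge\big(e^{-2\beta\varepsilon}/(8\beta^2)\big)^N\ge e^{-O(1/r)}.$$

On these events, (16) gives $N$ plays of $j$ in the first block. Just after the $N$-th,

$$A_j\ge(1-\alpha r)^T\,\ell\,(1-(1-r)^N)\ge(1-8/\beta^2)\,\ell Nr/2\ge6\varepsilon.$$

Stop when $A_j$ first reaches $6\varepsilon$. At that time $A_j\le R$, and $A_k\le R$ except with negligible probability. Passage from $\Omega$ to $G$ thus has cost $0$. ∎
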